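# Stability and Dimension-Free Convergence of Accelerated Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Zhao, Xiong and Zhang proved that their accelerated Q-learning (AQL) algorithm has error of order $H^3\sqrt{\log(n/\delta)/T}$ after $T$ iterations, where $H$ is the effective horizon and $n$ is the number of state-action pairs. They assumed that $n$ is finite and that the iterates stay bounded. We remove both assumptions without changing the algorithm. The iterates are bounded on every sample path, and they track an average of Monte Carlo returns of the optimal policy. On an arbitrary state space, the error at each state-action pair is therefore at most $\sqrt{H^3\log(4/\delta)/(2T)}$ plus a remainder that can be bounded independently of the number of states. The remainder is of lower order whenever near-ties between actions are rare. The leading term is minimax optimal up to an asymptotic factor of $1.54$. The same results hold for Speedy Q-learning.

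## I. INTRODUCTION

Q-learning [1] estimates the optimal action-value function $Q^\star$ of a Markov decision process (MDP) from sampled transitions. Its difficulty is governed by the effective horizon $H=1/(1-\gamma)$. With rewards in $[0,1]$, accuracy $\varepsilon$ requires about $H^3/\varepsilon^2$ samples per state-action pair [2], while vanilla Q-learning needs about $H^4/\varepsilon^2$ [3].

Momentum is the simplest remedy that has been proposed. Speedy Q-learning (SpeedyQ) [4] has the error bound $O(H^2\sqrt{\log(n/\delta)/T})$. The AQL algorithm of Weng et al. [5] adds a heavy-ball term, and its bound is larger by a factor of $H$. That bound also assumes that the iterates are bounded. Proving this was left open in [5] and again in its sequel [6].

Later work reached the optimal horizon dependence with other algorithms. These include variance-reduced methods [7]–[10], mini-batch mirror descent [11] and the multiscale method of Chen, Lu and Zhang [12]. Zurek and Chen [13] obtained the bound $37\sqrt{H^3\log(16n/\delta)/T}$ for the model-based estimator. Instance-dependent bounds under an action gap appear in [14], [15]. All of these finite-sample bounds diverge as $n\to\infty$.

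We return to AQL itself and make three contributions.

1. We prove that AQL is stable on every sample path, which settles the question of [5], [6].
2. We show that its error has leading term $\sqrt{H^3\log(4/\delta)/(2T)}$ when near-ties are rare. Thus AQL and SpeedyQ attain the optimal horizon dependence with no epochs, batches or tuning. On every finite MDP, with or without ties, we improve the bound of [5] by a factor of $H$.
3. We prove these results on arbitrary state spaces, with no smoothness or covering assumption and with arbitrary dependence among the samples of one iteration.

One limitation should be clear from the start. On finite MDPs with frequent near-ties, our bound gives $H^4/\varepsilon^2$ samples, and [7]–[13] remain better there.

Section II fixes the setting. Section III states the main results and compares them with earlier work. Section IV discusses continuous spaces and lower bounds. The proofs are in the Appendix.

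## II. PRELIMINARIES

### A. Q-learning

The state space $\mathcal X$ is any measurable space. Each state $x$ has a nonempty set $U(x)$ of admissible actions, contained in a finite set $\mathcal U$. Let $A=\max_x|U(x)|$, and let $n\le\infty$ be the number of admissible pairs $z=(x,u)$. Rewards satisfy $0\le R\le R_{\max}$, and $\gamma\in(0,1)$. All given sets and maps are measurable.

Synchronous sampling is described by i.i.d. seeds $w_k$ and a simulator $f$ such that
$$y_k(z):=f(z,w_k)\sim P(\cdot\mid z).$$
The model of [5] is the case in which $w_k$ is a finite table of independent draws. A control system driven by a common disturbance $w_k$ is another case.

Write $\mathcal MQ(x)=\max_{u\in U(x)}Q(x,u)$ and $Pv(z)=\int v\,dP(\cdot\mid z)$. The exact and empirical Bellman operators are
$$\mathcal TQ=R+\gamma P\mathcal MQ,\qquad \mathcal T_kQ(z)=R(z)+\gamma\,\mathcal MQ(y_k(z)).$$
The fixed point of $\mathcal T$ is $Q^\star$, and $\pi^\star(x)$ is the first maximizer of $Q^\star(x,\cdot)$ in a fixed order.

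The supremum norm is $\|\cdot\|$. For a random function $F$ of states or pairs, we put $\|F\|_p=\sup_z\|F(z)\|_{L^p}$.

### B. Speedy and accelerated Q-learning

We treat both algorithms through one recursion. Start from a bounded deterministic $Q_{-1}=Q_0$, and for $k\ge0$ set
$$
\begin{aligned}
D_k&=(k-m)\,\mathcal T_kQ_k-(k-m-1)\,\mathcal T_kQ_{k-1},\\
(k+1)Q_{k+1}&=kQ_k+\theta\,(Q_k-Q_{k-1})+D_k .
\end{aligned}\tag{1}
$$
Throughout, $0\le\theta\le1$ and $m\ge\theta$.

SpeedyQ, in the form given in [4], is the case $\theta=m=0$. Algorithm 1 of [5] is the case $\theta=1$, $m\ge1/\gamma$. Indeed, its coefficients satisfy $1+b_k=k-m$ and $a_k=b_k(1-a_k)+c_k=1/(k+1)$.

We write $V=\max\{\|Q_0\|,HR_{\max}\}$. The symbol $C_m$ denotes a constant that depends only on $m$.

## III. ANALYSIS OF ACCELERATED Q-LEARNING

### A. Stability

Define the extrapolated iterates
$$Y_k=(k-m)Q_k-(k-m-1)Q_{k-1},\qquad v_k=(k-m)\mathcal MQ_k-(k-m-1)\mathcal MQ_{k-1}.$$
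Then $D_k(z)=R(z)+\gamma v_k(y_k(z))$. In these variables, (1) is a convex combination up to a summable defect. This yields the boundedness assumed in [5].

**Theorem 1.** On every sample path and for every $k\ge0$,
$$\max\{\|Q_k\|,\|Y_k\|,\|v_k\|,\|D_k\|\}\le \bar V:=16^{m+4}V .$$
Exponential growth in $m$ is unavoidable. For $\theta=1$ and each integer $m\ge1$, there is a deterministic instance with $\max_k\|Q_k\|\ge\big((1+\gamma)^m-1\big)V/m^2$.

### B. Convergence rate

For the analysis, extend the seeds to an i.i.d. sequence $(w_k)_{k\in\mathbb Z}$. Given $k$ and $z$, follow the optimal policy while reading the seeds backward:
$$(X^k_0,U^k_0)=z,\qquad X^k_{t+1}=y_{k-t}(X^k_t,U^k_t),\qquad U^k_{t+1}=\pi^\star(X^k_{t+1}).$$
We call this *walk $k$*. Its return and the average of the first $T$ returns are
$$Z_k(z)=\sum_{t\ge0}\gamma^tR(X^k_t,U^k_t),\qquad \bar Z_T=\frac1T\sum_{k=0}^{T-1}Z_k .$$
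Each walk is a trajectory of $\pi^\star$, so $\mathbb EZ_k=Q^\star$. Different walks share seeds, but their average still concentrates.

**Lemma 1.** For each $z$, the variable $\bar Z_T(z)-Q^\star(z)$ is sub-Gaussian with parameter $\gamma R_{\max}H^{3/2}/(2\sqrt T)$.

The main theorem says that AQL reproduces $\bar Z_T$ without knowing $\pi^\star$. The accuracy depends on how often an optimal trajectory meets a near-tie. Define
$$\operatorname{gap}(x)=\min_{u\in U(x),\,u\ne\pi^\star(x)}\big(\mathcal MQ^\star(x)-Q^\star(x,u)\big),$$
$$\varphi(\eta)=\sup_z\sum_{t\ge1}\gamma^t\,\mathbb P\big(\operatorname{gap}(X^0_t)\le\eta\big).$$
A state with one action has infinite gap. The function $\varphi$ is a trajectory version of the action-gap regularity of Farahmand [16].

Put
$$\ell=\min\{\log n,\;2H\log A\},$$
which is finite even when $n=\infty$. For $A\ge2$, define
$$r_T(p)=\min\left\{HV\sqrt{\frac pT},\ \inf_{0<\eta\le V}\left(HV\sqrt{\frac{p\,\varphi(\eta)}T}+\frac{H^2V^2\,p\sqrt{\log(eH)}}{\eta\,T}\right)\right\}.$$
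For $A=1$, define $r_T(p)=HV\log(1+T/H)/T$.

**Theorem 2.** For every MDP, every $T\ge1$ and every $p\ge2+\ell$, the iterates (1) satisfy
$$\|Q_T-\bar Z_T\|_p\le C_m\,r_T(p).\tag{2}$$
Consequently, for every pair $z$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|Q_T(z)-Q^\star(z)|\le\gamma R_{\max}\sqrt{\frac{H^3\log(4/\delta)}{2T}}+C_m\,r_T\big(2+\ell+\log(1/\delta)\big).\tag{3}$$

If $\varphi(\eta)\to0$ as $\eta\to0$, the last term is $o(T^{-1/2})$. The recursion does not depend on $T$, $\delta$, $\eta$ or $\varphi$.

Several ingredients of the proof are borrowed. The telescoping of (1) comes from [4], [5], and stability for $\theta=m=0$ is proved in [4]. The view of SpeedyQ as an averaging scheme appears in [17]. Backward walks were used for empirical Q-value iteration in [18]. Lemma 1 uses Hoeffding's splitting of finitely dependent sums [19]. The quantity $H\log A$ is familiar from sparse sampling [20].

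### C. Comparison with SpeedyQ and other methods

The following corollary is in the setting and norm of [5].

**Corollary 1.** Let $n<\infty$, $R_{\max}=1$, $\|Q_0\|\le H$ and $L=\log(4n/\delta)$. With probability at least $1-\delta$,
$$\|Q_T-Q^\star\|\le\gamma\sqrt{\frac{H^3L}{2T}}+C_m\cdot
\begin{cases}
H^2\sqrt{L/T} & \text{for every MDP},\\[2pt]
\dfrac{H^4L\sqrt{\log(eH)}}{\Delta\,T} & \text{if } A\ge2,\ \Delta:=\min_x\operatorname{gap}(x)>0,\\[8pt]
\dfrac{H^2\log(1+T/H)}{T} & \text{if } A=1 .
\end{cases}$$

The constant $D_{\max}$ in [5, Theorem 1] is at least $H^2$ in this normalization, so that theorem gives order $H^3\sqrt{L/T}$. The first case removes its boundedness assumption and gains a factor of $H$.

The second case covers every finite MDP with a unique optimal policy. Its leading term gains $H^{3/2}$ over [5] and $H^{1/2}$ over [4]. It has none of the additional logarithms of [7]–[12], and its constant does not depend on $m$. The instance-dependent leading terms of [14], [15] can still be smaller on a given finite MDP.

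The third case is policy evaluation. Since $\log(1+x)\le\sqrt x$, it gives $C_m\sqrt{H^3L/T}$ for **every** $T\ge1$. Here AQL matches the order of the model-based bound [13] using a constant number of tables. By comparison, [10] has an additional sample cost of order $H^2$, and [12] uses $O(\log H)$ tables and extra logarithmic factors.

Theorem 2 also compares AQL with SpeedyQ, because $\bar Z_T$ depends on neither $\theta$ nor $m$. When $\Delta>0$ and $A\ge2$, the two algorithms run on the same samples differ by $O(1/T)$ in each $L^p$. On such MDPs, an advantage of AQL of the kind reported in [5] can only be a lower-order effect.

## IV. CONTINUOUS STATE SPACES AND LOWER BOUNDS

### A. Continuous state spaces

On a continuous space the minimum gap is usually zero, but small gaps can still be rare. Suppose that $P(\cdot\mid z)\le B\mu$ for all $z$ and some probability measure $\mu$. Suppose also that
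$$\mu\{x:\operatorname{gap}(x)\le\eta\}\le(\eta/\eta_0)^\alpha$$
for some $\alpha,\eta_0>0$. Then $\varphi(\eta)\le HB(\eta/\eta_0)^\alpha$. Taking $\eta$ of order $T^{-1/(2+\alpha)}$ in (3) gives
$$|Q_T(z)-Q^\star(z)|\le\gamma R_{\max}\sqrt{\frac{H^3\log(4/\delta)}{2T}}+O\big(T^{-\frac{1+\alpha}{2+\alpha}}\big).$$
The hidden constant depends only on $m,H,V,A,B,\eta_0,\alpha$ and $\delta$. No regularity of the simulator is needed.

This is a guarantee on the number of seeds. The value $Q_T(z)$ is determined by a finite recursion, but we do not claim that it is cheap to compute on an infinite space.

### B. Lower bounds

The next result uses the standard self-loop construction of [2].

**Proposition 1.** Let $R_{\max}=1$ and $\gamma\ge1/2$. Let $\hat Q_T$ be any estimator based on $T$ synchronous rounds of independent draws.

(a) Put $\nu^2=9(4\gamma-1)H^3/256$, and let $g_1,\dots,g_{n-1}$ be independent standard normal variables. Over MDPs with $n\ge2$ states and one action,
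$$\liminf_{T\to\infty}\ \sup_{\rm MDP}\ \mathbb P\big(\sqrt T\,\|\hat Q_T-Q^\star\|>t\big)\ge\mathbb P\big(\nu\max_i|g_i|>t\big)\quad\text{for all }t>0 .$$

(b) Let $A\ge2$ and $T\ge H^2\log A$. There are a finite MDP with at most $A$ actions per state and a pair $z$ such that, with probability at least $3/8$,
$$|\hat Q_T(z)-Q^\star(z)|\ge\frac{H^2}{512}\sqrt{\frac{\log A}T}.$$

For $\delta\le1/2$, the $(1-\delta)$-quantile in (a) is asymptotic to $\nu\sqrt{2\log(n/\delta)}$ as $n/\delta\to\infty$. The leading term of Corollary 1 exceeds this limit by the factor
$$\frac{8\gamma}{3\sqrt{4\gamma-1}}\le\frac8{\sqrt{27}}<1.54 .$$

Part (b) shows that no estimator has a rate $\sqrt{H^3/T}$ uniformly over all state spaces. A bound that is free of $n$ must therefore pay for near-ties, as (3) does.

## V. CONCLUSION

AQL is stable, and to first order it performs Monte Carlo evaluation of the optimal policy whenever near-ties are rare. In that case it attains the optimal horizon dependence on any state space.

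The worst case over ties is not fully resolved. For $R_{\max}=1$ and fixed $\delta$, our bound that is free of $n$ has order $H^{5/2}\sqrt{\log A/T}$. This is a factor of $\sqrt H$ above Proposition 1(b). Stability under function approximation also remains open.

## APPENDIX

We write $a\lesssim b$ for $a\le C_mb$. The symbol $O(V)$ stands for a function whose supremum norm is at most $C_mV$ on every sample path. Let $\mathcal F_k=\sigma(w_j:j\le k)$, so that $Q_k$, $v_k$ and $Z_{k-1}$ are $\mathcal F_{k-1}$-measurable. Let $\Pi F(x)=F(x,\pi^\star(x))$.

### Probabilistic inequalities

A variable $X$ is sub-Gaussian with parameter $\sigma$ if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. In that case $\mathbb P(|X|>t)\le2e^{-t^2/(2\sigma^2)}$ and $\|X\|_{L^p}\le C\sigma\sqrt p$ for $p\ge2$. By Hölder's inequality, parameters add under summation, whatever the dependence.

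**Lemma 2** (Azuma–Hoeffding; Pinelis [21, Theorem 4.1]). Let $\xi_0,\dots,\xi_{T-1}$ be martingale differences with $|\xi_k|\le b$. Put $S=\sum_k\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]$. For $p\ge2$ and an absolute constant $C$,
$$\Big\|\sum_k\xi_k\Big\|_{L^p}\le C\min\Big\{b\sqrt{pT},\ \sqrt p\,\big\|\sqrt S\big\|_{L^p}+pb\Big\}.$$

### Proof of Theorem 1

Recursion (1) is equivalent to
$$(k+1)(Q_{k+1}-Q_k)=D_k-(1-\theta)Q_k-\theta Q_{k-1}.\tag{4}$$
Put $s=k-m$ and $\beta=m/(k+1)$. Since $Y_{k+1}=Q_k+(s+1)(Q_{k+1}-Q_k)$ and $1-\beta=(s+1)/(k+1)$,
$$Y_{k+1}=(1-\beta)D_k+\beta Q_k+(1-\beta)\theta\,(Q_k-Q_{k-1}).\tag{5}$$

*The first $k_0=\lceil m\rceil+1$ steps.* Let $B_k=\max\{V,\|Q_0\|,\dots,\|Q_k\|\}$. For $k<k_0$ we have $|s|\le k_0-1$, so $\|Y_k\|$ and $\|v_k\|$ are at most $(2k_0-1)B_k$. The same bound holds for $\|D_k\|$, because $R_{\max}\le(1-\gamma)B_k$.

By (4), $B_{k+1}\le(1+2k_0/(k+1))B_k$. Hence
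$$B_{k_0}\le\binom{3k_0}{k_0}V\le8^{k_0}V .$$
All four norms are therefore at most $16^{k_0}V$ for $k<k_0$.

*The remaining steps.* Let $k\ge k_0$, so that $s\ge1$ and $0\le\beta<1$. If $u$ maximizes $Q_k(x,\cdot)$ and $u'$ maximizes $Q_{k-1}(x,\cdot)$, then
$$Y_k(x,u')\le v_k(x)\le Y_k(x,u).$$
Also, $Q_k=Y_k/s+(1-1/s)Q_{k-1}$. It follows that all four norms at time $k$ are at most
$$K_k:=\max\{V,\|Y_k\|,\|Q_{k-1}\|\}.$$

Substituting the expression for $Q_k$ into (5) gives
$$Y_{k+1}=(1-\beta)D_k+\lambda Y_k+(\beta-\lambda)Q_{k-1},\qquad \lambda=\frac{m+(s+1)\theta}{s(k+1)}\ge0 .$$
The coefficients sum to one, and only the last can be negative. Since $m\ge\theta$,
$$\lambda-\beta=\frac{2\theta-(m-\theta)(s-1)}{s(k+1)}\le\frac2{s(s+1)} .$$
Thus $K_{k+1}\le\big(1+\frac4{s(s+1)}\big)K_k$, and so $K_k\le e^4K_{k_0}$.

At $k=k_0$ we have $s<2$, which gives $K_{k_0}\le3B_{k_0}$. Finally, $3e^48^{k_0}\le16^{k_0+2}\le16^{m+4}$.

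*The example.* Take states $0,\dots,m$ with one action and zero reward. State $i\ge1$ moves to $i-1$, and state $0$ is absorbing. Let $Q_0$ be the indicator of state $0$ and let $R_{\max}=1-\gamma$, so that $V=1$.

By induction, $Q_k(i)=0$ for $i>k$. Hence $Q_1(1)=\gamma$ and, for $1\le k<m$,
$$(k+1)Q_{k+1}(k+1)=\gamma(k-m)Q_k(k).$$
This gives $|Q_k(k)|=\gamma^k\binom mk/m$. Averaging over $k=1,\dots,m$ proves the claim. ∎

Together with (4) and (5), Theorem 1 implies that for all $k\ge1$,
$$\|Q_k-Q_{k-1}\|\lesssim V/k,\qquad \|Y_k-D_{k-1}\|\lesssim V/k .\tag{6}$$

### Proof of Lemma 1

Fix $t\ge1$. The reward $R(X^k_t,U^k_t)$ depends only on $w_{k-t+1},\dots,w_k$. Split $\{0,\dots,T-1\}$ into residue classes modulo $t$, of sizes $T_1,\dots,T_t$. Within each class, these rewards are independent and lie in $[0,R_{\max}]$.

By Hoeffding's lemma, their centered sum over all $k$ is sub-Gaussian with parameter
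$$\frac{R_{\max}}2\sum_{i=1}^t\sqrt{T_i}\le\frac{R_{\max}}2\sqrt{tT}.$$
The term $t=0$ is deterministic. Multiply by $\gamma^t/T$ and sum over $t\ge1$. The lemma follows from the Cauchy–Schwarz bound
$$\sum_{t\ge1}\gamma^t\sqrt t\le\sqrt{\gamma H\cdot\gamma H^2}=\gamma H^{3/2}.\qquad∎$$

### Proof of Theorem 2

Summing (1) over $k<T$ gives the first identity below. The second follows by telescoping the definition of $v_k$ and using (6):
$$TQ_T=\sum_{k<T}D_k+O(V),\tag{7}$$
$$\sum_{k<T}v_k=(T-1-m)\mathcal MQ_{T-1}+(m+1)\mathcal MQ_0=T\mathcal MQ_T+O(V).\tag{8}$$

We need two lemmas. The first is a coarse error bound that holds on every state space.

**Lemma 3.** Let $\rho_k(x)=\max_u|Q_k(x,u)-Q^\star(x,u)|$. There is $C_1\ge1$, depending only on $m$, such that for $k\ge1$ and $q\ge2+\ell$,
$$\|\rho_k\|_q\le C_1HV\sqrt{q/k}.$$

*Proof.* We have $\mathbb E[D_j\mid\mathcal F_{j-1}]=R+\gamma Pv_j$. By (7) and (8), the residual $F=Q_k-\mathcal TQ_k$ satisfies
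$$kF=\sum_{j<k}\big(D_j-\mathbb E[D_j\mid\mathcal F_{j-1}]\big)+O(V).$$
Theorem 1 and Lemma 2 give $\|F\|_q\lesssim V\sqrt{q/k}$. Moreover,
$$|Q_k-Q^\star|\le\gamma P\rho_k+|F| .$$

If $q\ge\log n$, use the pathwise bound $\|\rho_k\|\le H\|F\|$. The $L^q$ norm of $\|F\|$ is at most $n^{1/q}\|F\|_q\le e\|F\|_q$, which proves the claim.

Otherwise $q\ge2H\log A$, so
$$A^{1/q}\le e^{(1-\gamma)/2}\le\min\{2,\gamma^{-1/2}\}.$$
A maximum of $A$ variables increases the $L^q$ norm by a factor of at most $A^{1/q}$. By Minkowski's inequality, $P$ does not increase $\|\cdot\|_q$. Therefore
$$\|\rho_k\|_q\le\sqrt\gamma\,\|\rho_k\|_q+2\|F\|_q .$$
The left side is finite by Theorem 1. Since $1-\sqrt\gamma\ge1/(2H)$, we get $\|\rho_k\|_q\le4H\|F\|_q$. ∎

The second lemma couples $D_k$ with the return $Z_k$. Put $G_k=D_k-Z_k$. Call a state $x$ *settled at time $j$* if $\pi^\star(x)$ maximizes both $Q_j(x,\cdot)$ and $Q_{j-1}(x,\cdot)$.

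**Lemma 4.** For all $k\ge0$, $\|G_k\|\le2\gamma\bar V$. For $k\ge2$, let $\sigma_k$ be the first $t\in\{1,\dots,\lfloor k/2\rfloor\}$ such that $X^k_t$ is not settled at time $k-t+1$. Set $\sigma_k=\infty$ if there is no such $t$. Then
$$|G_k(z)|\lesssim V\big(H/k+\gamma^{\sigma_k}\big).$$

*Proof.* With $x=y_j(z)$,
$$G_j(z)=\gamma\big(v_j(x)-\Pi Z_{j-1}(x)\big).$$
This gives the first claim. If $j\ge1$ and $x$ is settled at time $j$, then $v_j(x)=\Pi Y_j(x)$. In that case (6) gives
$$|G_j(z)|\le\gamma\,|G_{j-1}(x,\pi^\star(x))|+C_mV/j .$$

Iterate this inequality along walk $k$, stopping at the first unsettled state or after $\lfloor k/2\rfloor$ steps. Every index $j$ used exceeds $k/2$, so the additive terms total at most $2C_mHV/k$.

By the first claim, the remaining term is at most $2\bar V\gamma^{\sigma_k}$ if the iteration stops at an unsettled state. Otherwise it is at most $2\bar V\gamma^{\lfloor k/2\rfloor}\le6\bar VH/k$. ∎

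We now prove (2).

**Step 1: one action.** If $A=1$, every state is always settled. Lemma 4 gives $\|G_k\|\lesssim V\min\{1,H/(k+1)\}$. By (7),
$$T\|Q_T-\bar Z_T\|\lesssim V\sum_{k=1}^T\frac H{H+k}\le HV\log(1+T/H).$$
This proves (2) on every sample path. From now on, $A\ge2$.

**Step 2: reduction to large $T$.** Lemmas 1 and 3, with $HR_{\max}\le V$, give
$$\|Q_T-\bar Z_T\|_p\lesssim HV\sqrt{p/T}.\tag{9}$$
This is the first alternative in $r_T(p)$. For the second, fix $\eta\in(0,V]$, write $\varphi=\varphi(\eta)$, and set
$$\kappa=(2eC_1HV/\eta)^2,\qquad h=\log(eH),\qquad \tau=4\kappa ph .$$
Note that $\tau\ge H^2p$. It suffices to prove
$$\|Q_T-\bar Z_T\|_p\lesssim\frac{HV}T\sqrt{p\,(T\varphi+\tau)}.\tag{10}$$
If $T\le\tau$ or $\varphi\ge1$, then (10) follows from (9). So assume $T>\tau$ and $\varphi<1$.

For $k\ge\tau$, apply Lemma 3 and Markov's inequality with $q=k/\kappa\ge p$. This gives $\mathbb P(\rho_k(x)>\eta/2)\le e^{-k/\kappa}$. Since $k/(2\kappa p)=2hk/\tau\ge h+k/\tau$,
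$$\sup_x\ \mathbb P\big(\rho_k(x)>\eta/2\big)^{1/(2p)}\le H^{-1}e^{-k/\tau}\qquad(k\ge\tau).\tag{11}$$
We will use twice the elementary implication
$$\operatorname{gap}(x)>\eta\ \text{ and }\ \rho_k(x)\le\eta/2\quad\Longrightarrow\quad \pi^\star(x)\text{ maximizes }Q_k(x,\cdot).\tag{12}$$

**Step 3: a linear equation for the difference.** Put
$$W=Q_T-\bar Z_T,\qquad g=\mathcal MQ_T-\Pi Q_T,\qquad N=\sum_{k<T}\big(G_k-\mathbb E[G_k\mid\mathcal F_{k-1}]\big).$$
We have $\mathbb E[G_k\mid\mathcal F_{k-1}]=\gamma P(v_k-\Pi Z_{k-1})$ and $\sum_{k<T}Z_{k-1}=T\bar Z_T+O(V)$. Combining these with (7) and (8) gives
$$W=\gamma P\Pi W+\gamma Pg+\frac{N+O(V)}T .$$
Expand $(I-\gamma P\Pi)^{-1}$ as a geometric series, and let $\mu_{z,t}$ be the law of $X^0_t$ started from $z$. Minkowski's inequality yields
$$\|W\|_p\le\frac{H\big(\|N\|_p+C_mV\big)}T+\sup_z\sum_{t\ge1}\gamma^t\int\|g(x)\|_{L^p}\,\mu_{z,t}(dx).\tag{13}$$

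**Step 4: the term $g$.** We have $0\le g\le2\rho_T$. By (12), the Cauchy–Schwarz inequality and (11),
$$\|g(x)\|_{L^p}\le2\|\rho_T\|_{2p}\Big(\mathbf 1\{\operatorname{gap}(x)\le\eta\}+H^{-1}e^{-T/\tau}\Big).$$
By Lemma 3, the last term of (13) is therefore at most
$$C_mHV\sqrt{p/T}\,\big(\varphi+e^{-T/\tau}\big).$$
Since $\varphi\le\sqrt\varphi$ and $e^{-T/\tau}\le\sqrt{\tau/T}$, this is within the bound (10).

**Step 5: the martingale $N$.** Fix $z$, and let $S=\sum_{k<T}\mathbb E[G_k(z)^2\mid\mathcal F_{k-1}]$. Define
$$I_{k,t}=\mathbb P\big(\operatorname{gap}(X^k_t)\le\eta\ \big|\ \mathcal F_{k-1}\big),$$
$$J_{k,t}=\mathbb P\big(\max\{\rho_{k-t}(X^k_t),\rho_{k-t+1}(X^k_t)\}>\eta/2\ \big|\ \mathcal F_{k-1}\big).$$
Use the first claim of Lemma 4 for $k<2\tau$, and the second claim with (12) for $k\ge2\tau$. Since $\gamma^{2t}\le\gamma^t$ and $\sum_kH^2/k^2\le2H^2\le\tau$, we obtain
$$S\lesssim V^2\Big(\tau+\sum_{t\ge1}\gamma^t\sum_{k<T}I_{k,t}+\sum_{k\ge2\tau}\ \sum_{1\le t\le k/2}\gamma^tJ_{k,t}\Big).\tag{14}$$

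*The sum of the $I_{k,t}$.* Let $\Sigma$ be a sum of independent $[0,1]$-valued variables. Then $\mathbb Ee^{\Sigma}\le e^{2\mathbb E\Sigma}$. Apply the inequality $a_+^p\le p^pe^a$ with $a=\Sigma-2\mathbb E\Sigma$ to get
$$\|\Sigma\|_{L^p}\le2\mathbb E\Sigma+p .$$
For fixed $t$, the variable $I_{k,t}$ depends only on $w_{k-t+1},\dots,w_{k-1}$. These variables are therefore independent within each residue class of $k$ modulo $t$. Summing over the $t$ classes gives
$$\Big\|\sum_{k<T}I_{k,t}\Big\|_{L^p}\le2T\,\mu_{z,t}\{\operatorname{gap}\le\eta\}+tp .$$
So the first double sum in (14) has $L^p$ norm at most $2T\varphi+H^2p\le2T\varphi+\tau$.

*The sum of the $J_{k,t}$.* The functions $\rho_{k-t}$ and $\rho_{k-t+1}$ are $\mathcal F_{k-t}$-measurable. The state $X^k_t$ depends only on later seeds, so it is independent of both. Also, $k-t\ge k/2\ge\tau$. Conditional Jensen and (11) therefore give
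$$\|J_{k,t}\|_{L^p}\le\|J_{k,t}\|_{L^{2p}}\le2H^{-1}e^{-k/(2\tau)}.$$
So the second double sum in (14) has $L^p$ norm at most $2\sum_{k\ge1}e^{-k/(2\tau)}\le4\tau$.

It follows that $\|S\|_{L^p}\lesssim V^2(T\varphi+\tau)$. Apply Lemma 2 with $b=4\bar V$, using $\|\sqrt S\|_{L^p}\le\|S\|_{L^p}^{1/2}$ and $p\le\tau$. This gives
$$\|N\|_p\lesssim V\sqrt{p\,(T\varphi+\tau)}.$$
Together with (13) and Step 4, this proves (10), and hence (2).

**Step 6: the tail bound.** Take $p=2+\ell+\log(1/\delta)$. By Markov's inequality, $|Q_T(z)-\bar Z_T(z)|$ exceeds $e\|Q_T-\bar Z_T\|_p$ with probability at most $e^{-p}\le\delta/2$. By Lemma 1, $|\bar Z_T(z)-Q^\star(z)|$ exceeds the first term of (3) with probability at most $\delta/2$. This proves (3). ∎

### Proof of Corollary 1

Apply (3) with $\delta/n$ in place of $\delta$, and take a union bound over pairs. Here $V=H$ and $2+\ell+\log(n/\delta)\le4L$. The first and third cases follow from the definition of $r_T$. In the second case $\Delta\le H$, so we may take $\eta=\Delta/2$, for which $\varphi(\eta)=0$. ∎

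### Proof of Proposition 1

A *loop state* with parameter $q$ has one action and reward $1$. It returns to itself with probability $q$, and otherwise moves to an absorbing state with reward $0$. Its value is $(1-\gamma q)^{-1}$.

(a) Take $n-1$ loop states and one absorbing state. We use the local asymptotic minimax theorem [22, Theorem 8.11]. For a smooth function of a regular parameter and a bowl-shaped loss, it bounds the limiting minimax risk at scale $T^{-1/2}$ from below by the risk of a centered Gaussian with the Cramér–Rao covariance.

Apply it with the loss $\mathbf 1\{\|\cdot\|>t\}$, at the point where every loop parameter equals $q=(4\gamma-1)/(3\gamma)$. The covariance is diagonal, with entries
$$\frac{\gamma^2q(1-q)}{(1-\gamma q)^4}=\nu^2 .$$

(b) Let $d=\lceil H\rceil$ and $M=A^d$. The pair $z$ leads to the root of a deterministic $A$-ary decision tree of depth $d$. Its $M$ leaves are loop states, and all other rewards are zero. Thus
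$$Q^\star(z)=\gamma^{d+1}\max_i(1-\gamma q_i)^{-1}.$$

Under the null hypothesis, all $q_i$ equal $\gamma$. Under the alternative, one uniformly chosen leaf has parameter $\gamma+\epsilon$, where
$$\epsilon^2=\frac{\gamma(1-\gamma)\log M}{2T}.$$
The assumptions give $\log A/(4T)\le\epsilon^2\le(1-\gamma)^2$, so this parameter is valid.

By independence across leaves, the $\chi^2$ divergence of the alternative mixture from the null is
$$\frac1M\left[\Big(1+\frac{\epsilon^2}{\gamma(1-\gamma)}\Big)^T-1\right]\le\frac{\sqrt M-1}M\le\frac14 .$$
The total variation distance is then at most $1/4$. Every test therefore errs with probability at least $3/8$ on one of these MDPs.

Since $\gamma\ge1/2$, we have $\gamma^H\ge1/4$ and $\gamma^{d+2}\ge1/32$. The two possible values of $Q^\star(z)$ differ by at least
$$\frac{\gamma^{d+2}\epsilon}{(1-\gamma^2)^2}\ge\frac{H^2}{256}\sqrt{\frac{\log A}T}.$$
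An estimate with error below half of this difference identifies the correct hypothesis, which proves (b). ∎
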